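\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{A short proof of the high frequency limit of the rate estimator for the discretely observed telegraph process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A telegraph process, driven by a Poisson process $N(t)$ of unknown rate $\lambda$, is sampled with step $T/n$ on a fixed interval $[0,T]$. De Gregorio and Iacus (2006) estimate $\lambda$ from an approximated likelihood, and their main theorem states that the estimator tends to $N(T)/T$ as $n\to\infty$. We derive this theorem from one elementary two-sided inequality. If $n^+<n$ of the sampling intervals contain a change of direction, every zero of the score lies between $n^+/T$ and $(n^+/T)(1-n^+/n)^{-1}$. The proof needs neither limits of Bessel functions nor concavity, and it gives almost sure convergence with an explicit error bound of order $1/n$. We also obtain the uniqueness of the estimator without expanding the second derivative of the log-likelihood.
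\\\\
\noindent {\bf key words:} telegraph process, approximated likelihood, high frequency sampling, modified Bessel functions.
\end{abstract}

\section{Introduction}
A particle travels on the line at speed $v>0$ and turns back at each event of a Poisson process $N(t)$ of rate $\lambda>0$. Its position
\begin{equation}
X(t)=V(0)\int_0^t(-1)^{N(s)}\,{\rm d}s,\qquad t\ge 0,
\end{equation}
where $V(0)$ is uniform on $\{-v,v\}$ and independent of $N$, is the telegraph process of Goldstein (1951) and Kac (1974). The law of $X(t)$ (see Orsingher, 1990) has an atom of mass $\frac12e^{-\lambda t}$ at each of the points $\pm vt$, and between them it has the density
\begin{equation}\label{eq:law}
\frac{\lambda e^{-\lambda t}}{2v}\left\{I_0(\lambda r)+\frac{t}{r}\,I_1(\lambda r)\right\},
\qquad r=\sqrt{t^2-x^2/v^2},\quad |x|<vt.
\end{equation}
Here $I_0$ and $I_1$ are the modified Bessel functions
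\begin{equation}\label{eq:series}
I_0(z)=\sum_{k=0}^\infty\frac{(z/2)^{2k}}{(k!)^2},\qquad
I_1(z)=\sum_{k=0}^\infty\frac{z}{2k+2}\,\frac{(z/2)^{2k}}{(k!)^2}.
\end{equation}

De Gregorio and Iacus (2006) use this law to build an approximated likelihood for $n$ increments observed on $[0,T]$. Their Theorem 2.1 says that the resulting estimator tends to $N(T)/T$, the maximum likelihood estimator for a continuously observed path. Their Theorem 2.2 says that it is unique.\footnote{All numbering and all comments on proofs refer to the arXiv version of that paper. We have not compared it with the journal version.} For the first result they compute the pointwise limit of the score from the behaviour of $I_0$, $I_1$ and $I_2$ at the origin. A pointwise limit does not by itself control all the zeros of the score. That step rests on the second result, for which they expand the second derivative of the log-likelihood and study the signs of four groups of Bessel products.

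Two later papers are close to our argument. Iacus and Yoshida (2009) let $T\to\infty$ and obtain an efficient estimator which depends only on the number $n^+$ of sampling intervals containing a change of direction. De Gregorio (2007) treats planar random flights. Their density contains an exponential in place of the Bessel functions, so the score is $n^+/\lambda$ minus a constant and its zero is explicit.

The aim of this note is to give a simpler proof of the convergence theorem of De Gregorio and Iacus. The idea is that the telegraph score lies, for every $\lambda>0$, between two functions of the form met in the planar case, namely $n^+/\lambda-T$ and $n^+/\lambda-T(1-n^+/n)$. This locates all its zeros at once, so uniqueness plays no part in the convergence.

Section \ref{sec2} defines the estimators, proves their convergence and then gives a separate short proof of uniqueness. Section \ref{sec3} sums up what the proofs use.

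\section{The sampling scheme and the high frequency limit}\label{sec2}
The horizon $T>0$ is fixed and $v$ is known. Put $\Delta_n=T/n$, $t_i=i\Delta_n$ and $X_i=X(t_i)$ for $i=0,\ldots,n$. Let
$$
J=\{1\le i\le n:\ |X_i-X_{i-1}|<v\Delta_n\},\qquad n^+=\#J .
$$
An index $i$ belongs to $J$ exactly when both velocities are used for a positive time between $t_{i-1}$ and $t_i$, that is, when the open interval $(t_{i-1},t_i)$ contains a Poisson event. From now on $\lambda$ is the argument of the likelihood, and ``almost surely'' refers to an arbitrary true rate.

\subsection{The approximated likelihood}
For $i\in J$ set
$$
r_i=\sqrt{\Delta_n^2-(X_i-X_{i-1})^2/v^2}\in(0,\Delta_n],\qquad c_i=\Delta_n/r_i\ge1 .
$$
The approximated likelihood has one factor for each increment. The factor is the density \eqref{eq:law} at $t=\Delta_n$, $x=X_i-X_{i-1}$ if $i\in J$, and the mass $\frac12e^{-\lambda\Delta_n}$ otherwise. Thus
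\begin{equation}\label{eq:L}
L_n(\lambda)=\frac{e^{-\lambda T}}{2^nv^{n^+}}\prod_{i\in J}h_i(\lambda),
\qquad h_i(\lambda)=\lambda\{I_0(\lambda r_i)+c_iI_1(\lambda r_i)\},
\end{equation}
and the score is
\begin{equation}\label{eq:F}
F_n(\lambda)=\frac{\partial}{\partial\lambda}\log L_n(\lambda)=-T+\sum_{i\in J}\frac{h_i'(\lambda)}{h_i(\lambda)} .
\end{equation}

\subsection{Convergence and uniqueness of the estimators}
The two estimators of De Gregorio and Iacus are a zero $\hat\lambda_n$ of $F_n$ and a maximizer $\bar\lambda_n$ of $L_n$ on $(0,\infty)$. A convention is needed on the event $n^+=0$, which has positive probability and on which $F_n\equiv-T$ has no zero. There we put $\hat\lambda_n=\bar\lambda_n=0$, the maximizer of $L_n(\lambda)=2^{-n}e^{-\lambda T}$ on $[0,\infty)$.

\begin{theorem}\label{th:conv}
If $n^+<n$, both estimators exist, and every choice of them satisfies
\begin{equation}\label{eq:bracket}
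\frac{n^+}{T}\ \le\ \hat\lambda_n,\ \bar\lambda_n\ \le\ \frac{n^+}{T-n^+\Delta_n}.
\end{equation}
As $n\to\infty$ with $n\Delta_n=T$, both converge almost surely to $N(T)/T$.
\end{theorem}
\textbf{Proof.} The series \eqref{eq:series} show, term by term, that for $z>0$
\begin{equation}\label{eq:bessel}
I_0'=I_1,\qquad (zI_1)'=zI_0,\qquad 0<I_1<zI_0 .
\end{equation}
Fix $i\in J$, drop the index and put $z=\lambda r$, so that $cz=\lambda\Delta_n$. Since $h=(zI_0+czI_1)/r$, with the Bessel functions evaluated at $z$, we get
\begin{equation}\label{eq:ratio}
\frac{\lambda h'(\lambda)}{h(\lambda)}=\frac{(1+cz)I_0+zI_1}{I_0+cI_1}.
\end{equation}
The numerator exceeds $I_0+cI_1$ because $zI_0>I_1$. It is less than $(1+cz)(I_0+cI_1)$ because $c\ge1$ gives $z<(1+cz)c$. Hence
\begin{equation}\label{eq:key}
\frac1\lambda<\frac{h'(\lambda)}{h(\lambda)}<\frac1\lambda+\Delta_n .
\end{equation}
For $n^+=0$ the bounds \eqref{eq:bracket} hold by convention. For $0<n^+<n$, summing \eqref{eq:key} over $J$ gives
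$$
\frac{n^+}{\lambda}-T<F_n(\lambda)<\frac{n^+}{\lambda}-(T-n^+\Delta_n),\qquad\lambda>0 .
$$
So $F_n$ is positive to the left of the interval in \eqref{eq:bracket} and negative to its right. Therefore $L_n$ attains its maximum, every maximizer is a zero of $F_n$, and every zero lies in that interval.

Almost surely $[0,T]$ contains finitely many Poisson events, none of them at a rational multiple of $T$. Once $\Delta_n$ is smaller than every gap between them, they lie in distinct intervals $(t_{i-1},t_i)$, and $n^+=N(T)$. Thus $n^+<n$ for large $n$, and both ends of \eqref{eq:bracket} tend to $N(T)/T$.
\hfill$\square$

\bigskip
The bounds also give a rate. Putting $n^+=N(T)$ in \eqref{eq:bracket}, we find that almost surely, for all large $n$,
\begin{equation}\label{eq:rate}
0\le\hat\lambda_n-\frac{N(T)}{T}\le\frac{N(T)^2}{T\,(n-N(T))}.
\end{equation}
Uniqueness can be read from the same formula \eqref{eq:ratio}.

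\begin{theorem}\label{th:unique}
If $n^+\ge1$, then $F_n'<0$ on $(0,\infty)$. For every $n$, the estimators $\hat\lambda_n$ and $\bar\lambda_n$ almost surely exist, are unique and coincide.
\end{theorem}
\textbf{Proof.} We use the standard formulas (Olver {\it et al}, 2010, 10.32.1 and 10.30.4)
$$
I_0(z)=\frac1\pi\int_0^\pi e^{z\cos\theta}\,{\rm d}\theta,\qquad
I_0(z)\sim I_1(z)\sim\frac{e^z}{\sqrt{2\pi z}}\quad(z\to\infty).
$$
Differentiating under the integral and applying the Cauchy--Schwarz inequality gives $(I_0')^2\le I_0I_0''$. So the positive function $R=I_1/I_0=I_0'/I_0$ satisfies $R'\ge0$.\footnote{This fact and its proof are classical in the theory of the von Mises distribution, where $R'$ is the variance of $\cos\theta$. See e.g. Mardia and Jupp (2000).} Now \eqref{eq:ratio} can be written as
\begin{equation}\label{eq:mono}
\frac{h'(\lambda)}{h(\lambda)}
=\frac{1/\lambda+\Delta_n+rR(\lambda r)}{1+cR(\lambda r)}
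=\frac rc+\frac{1/\lambda+(\Delta_n-r/c)}{1+cR(\lambda r)} .
\end{equation}
In the last fraction the numerator is positive, since $r/c\le\Delta_n$, and has negative derivative. The denominator is positive and nondecreasing. Hence $(h'/h)'<0$, and $F_n'<0$ if $n^+\ge1$. In that case $F_n$ has at most one zero, and a point is a zero if and only if it maximizes $L_n$.

Existence for $n^+<n$ is part of Theorem \ref{th:conv}, so let $n^+=n$. By \eqref{eq:key}, $F_n$ is positive near $0$. As $\lambda\to\infty$ we have $R(\lambda r)\to1$, so \eqref{eq:mono} tends to $(\Delta_n+r)/(1+c)=r$ and $F_n$ tends to $\sum_{i=1}^n(r_i-\Delta_n)$. This limit is negative whenever $X_1\ne0$, and then $F_n$ has a zero. Finally, $X_1\neq0$ almost surely, since its only atoms are $\pm v\Delta_n$.
\hfill$\square$

\bigskip
The Cauchy--Schwarz step is not an extra cost compared with the original proof of uniqueness, which needs the same inequality once a sign is corrected. Formula (2.18) of De Gregorio and Iacus (2006) is given as the sum of their (2.15) and (2.16), but it is the negative of that sum. The expression to be shown nonnegative at the end of their proof is therefore $I_0^2-2I_1^2+I_0I_2=2\{I_0I_0''-(I_0')^2\}$, in place of $I_0^2+2I_1^2-I_0I_2$.

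\section{Conclusions}\label{sec3}
The convergence theorem follows from one differentiation and the two inequalities $I_1(z)<zI_0(z)$ and $r_i\le\Delta_n$. The function $I_2$, the limits of Bessel functions at the origin and the concavity of the log-likelihood are not needed for it, and the same lines give existence for $n^+<n$ and the error bound \eqref{eq:rate}. Uniqueness requires in addition only the monotonicity of $I_1/I_0$.

The bounds \eqref{eq:bracket} hold path by path, for any horizon and any mesh. Since $x\le-\log(1-x)\le x/(1-x)$ for $0\le x<1$, they also enclose the estimator $-\Delta_n^{-1}\log(1-n^+/n)$ of Iacus and Yoshida (2009). The two estimators therefore agree up to a factor of at most $(1-n^+/n)^{-1}$.

\end{document}
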